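# Proper Efficiency in η-Pseudolinear Pareto Optimization Problems without Condition C

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multiobjective (Pareto) problem in $\mathbb R^n$ whose finitely many objective and constraint functions are η-pseudolinear with respect to a common, otherwise arbitrary, kernel η. The functions may be differentiable or, with Clarke's subdifferential in place of the gradient, locally Lipschitz. i) An efficient solution is properly efficient as soon as its trade-offs are bounded outside a compact subset of the feasible set. Hence on a compact feasible set every efficient solution is properly efficient. ii) If the feasible points with the same value as the solution form a compact set, or if all faces of the feasible set have closed upper images, proper efficiency is equivalent to an asymptotic condition on the image of the feasible set. iii) For differentiable data, efficiency is characterized by Kuhn-Tucker multipliers without Condition C, and on a compact feasible set the boundedness condition of Chew and Choo can always be met by changing the kernel.

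**Keywords:** multiobjective optimization, η-pseudolinearity, proper efficiency, Condition C.

## 1 Introduction

Giorgi, Jiménez and Novo [9, Theorem 5] present a theorem of Giorgi and Rueda [10] on differentiable η-pseudolinear Pareto problems: if η satisfies Condition C, then an efficient solution satisfying a boundedness condition is properly efficient. We improve it in three directions, always for functions that are η-pseudolinear with respect to the same η.

1. Condition C is removed. For differentiable data, the boundedness condition is needed only outside an arbitrary compact subset of the feasible set (Theorem 5).
2. If the feasible set is compact, no boundedness condition is needed: every efficient solution is properly efficient. This also holds for locally Lipschitz data (Theorem 3(i)).
3. For noncompact feasible sets, under a compactness or a closedness hypothesis, the boundedness condition is replaced by a condition that is necessary and sufficient (Theorem 3(ii)).

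Let $X\subseteq\mathbb R^n$ be a nonempty open set. The following notion, essentially that of an approximation in the sense of Jourani and Thibault [16], allows us to treat smooth and nonsmooth functions together.

**Definition 1.** *An approximation of $h:X\to\mathbb R$ assigns to each $x\in X$ a nonempty compact set $A_h(x)\subseteq\mathbb R^n$ such that, as $v\to0$,*

$$\min_{\xi\in A_h(x)}\xi\cdot v-o(\|v\|)\le h(x+v)-h(x)\le\max_{\xi\in A_h(x)}\xi\cdot v+o(\|v\|).\tag{1}$$

A function with an approximation is continuous. When $h$ is called differentiable we take $A_h(x)=\{\nabla h(x)\}$, and the gradient need not be continuous. For a locally Lipschitz function one may take Clarke's subdifferential, by its upper semicontinuity and Lebourg's mean value theorem [7].

**Definition 2.** *Let $\eta:X\times X\to\mathbb R^n$. A function $h$ with a given approximation is η-pseudolinear if, for all $x,y\in X$ and all $\xi\in A_h(x)$,*

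$$\xi\cdot\eta(y,x)\ge0\Rightarrow h(y)\ge h(x),\qquad \xi\cdot\eta(y,x)\le0\Rightarrow h(y)\le h(x).\tag{2}$$

For differentiable functions this is the definition of Ansari, Schaible and Yao [2], and $\eta(y,x)=y-x$ gives the pseudolinear functions of Chew and Choo [5]. The locally Lipschitz case is studied in [1] and [20]. A *proportional functional* of a differentiable $h$ is a function $q:X\times X\to(0,\infty)$ with

$$h(y)-h(x)=q(x,y)\,\nabla h(x)\cdot\eta(y,x),\quad\forall x,y\in X.\tag{3}$$

The existence of such a $q$ implies (2). *Condition C* of Mohan and Neogy [21] requires, for all $x,y\in X$ and $\lambda\in[0,1]$, that $x+\lambda\eta(y,x)\in X$ and

$$\eta(x,x+\lambda\eta(y,x))=-\lambda\eta(y,x),\qquad\eta(y,x+\lambda\eta(y,x))=(1-\lambda)\eta(y,x).$$

Our problem is

$$\text{(VOP)}\qquad\text{V-minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in S,$$

where $S=\{x\in X:g_j(x)\le0,\ j\in J\}$, $I=\{1,\dots,p\}$ and $J=\{1,\dots,m\}$. We write $J(x)=\{j\in J:g_j(x)=0\}$, and read vector inequalities componentwise. The following hypothesis is in force throughout.

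**(H)** *All the functions $f_i$ and $g_j$ are η-pseudolinear on $X$ with respect to the same η.*

For a fixed $x_0\in S$, the largest gain and the largest loss at $x$ are

$$G(x)=\max_{i\in I}\,(f_i(x_0)-f_i(x))^+,\qquad L(x)=\max_{i\in I}\,(f_i(x)-f_i(x_0))^+ .$$

**Definition 3.** *The point $x_0$ is efficient if $x\in S$ and $f(x)\le f(x_0)$ imply $f(x)=f(x_0)$. It is properly efficient (Geoffrion [8]) if, for some $M>0$,*

$$G(x)\le M\,L(x),\quad\forall x\in S.\tag{4}$$

Inequality (4) restates Geoffrion's bound on the trade-offs, and it implies efficiency.

**Definition 4.** *(Chew and Choo [5]). Let the $f_i$ have proportional functionals $p_i$. The point $x_0$ satisfies the boundedness condition on $S'\subseteq S$ if the following set is bounded above:*

$$\left\{\frac{p_i(x_0,x)}{p_l(x_0,x)}:\ x\in S',\ i,l\in I,\ f_i(x)<f_i(x_0),\ f_l(x)>f_l(x_0)\right\}.\tag{5}$$

The result to be improved is the following.

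**Theorem 1.** *([10]; [9, Theorem 5]). Suppose that the $f_i$ and $g_j$ are differentiable and have proportional functionals, and that η satisfies Condition C. An efficient solution that satisfies the boundedness condition on $S$ is then properly efficient.*

The case $\eta(y,x)=y-x$ is due to Chew and Choo [5]. Mishra and Upadhyay [20] treat nonsmooth fractional η-pseudolinear problems, again under a boundedness condition. Efficiency alone is known to imply proper efficiency for linear problems (Isermann [15]) and for linear fractional problems on bounded polyhedra (Choo [6]). For linear fractional problems on unbounded polyhedra, sufficient conditions are given by Huong, Yao and Yen [13] and by Huong and Yen [14]. Theorem 3 contains the theorems of Isermann and Choo, as well as Corollary 1 of [14] (see Remark 2).

**Remark 1.** Condition C is a strong restriction. For $\lambda=1$ it gives $\eta(y,x+\eta(y,x))=0$, so by (2) the map $(f,g)$ takes the same value at $y$ and at $x+\eta(y,x)$. If this map is injective, then $\eta(y,x)=y-x$.

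Hypothesis (H) admits many more families. Consider $x_1$, $x_2$ and any differentiable $\varphi$ on $\mathbb R^2$ with positive partial derivatives. If the coordinates of $y-x$ do not have opposite signs, take $\eta=y-x$. Otherwise keep these two signs and choose the ratio $\eta_1/\eta_2$ so that $\nabla\varphi(x)\cdot\eta$ has the sign of $\varphi(y)-\varphi(x)$. All three functions are then η-pseudolinear. For $\varphi=e^{x_1}+x_2$, which is not pseudolinear, no common kernel satisfies Condition C.

## 2 Sign Vectors of η-Pseudolinear Functions

Condition C supplies segments along which the functions behave as they do between $x$ and $y$. In this section we obtain a substitute from (H) alone. The use of a Brouwer-type theorem in place of the implicit function theorem goes back at least to Halkin [11]. The passage from sign vectors without zeros to arbitrary ones is modelled on the fact that the topes of an oriented matroid determine its covectors [4], although no result of that theory is needed.

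Put $N=p+m$ and $H=(h_1,\dots,h_N)=(f,g)$. For $B\subseteq\{1,\dots,N\}$ write $h_B=(h_l)_{l\in B}$. Introduce the convex cones, possibly empty,

$$D_k(x)=\{d\in\mathbb R^n:\ \xi\cdot d>0,\ \forall\xi\in A_{h_k}(x)\}.$$

By (2), for $\varepsilon\in\{-1,1\}$,

$$\varepsilon\,(h_k(y)-h_k(x))>0\ \Rightarrow\ \varepsilon\,\eta(y,x)\in D_k(x).\tag{6}$$

If $Q$ is compact and $\varepsilon Q\subseteq D_k(x)$, then $\varepsilon\,\xi\cdot d$ lies between two positive constants on $A_{h_k}(x)\times Q$. So (1) gives $\alpha,\beta,\delta>0$ such that

$$\alpha\le\varepsilon\,\frac{h_k(x+td)-h_k(x)}{t}\le\beta,\quad\forall d\in Q,\ 0<|t|\le\delta.\tag{7}$$

Note that $t$ may have either sign.

**Definition 5.** *A set $B\subseteq\{1,\dots,N\}$ is free at $x$ if for every $\tau\in\{-1,1\}^B$ there is $d\in\mathbb R^n$ with $\tau_l d\in D_l(x)$ for all $l\in B$. The empty set is free.*

**Lemma 1.** *Let $B$ be free at $x$, let $y\in X$ satisfy $h_B(y)=h_B(x)$, and put $\sigma=\operatorname{sign}(H(y)-H(x))$. Then there are vectors $d_\tau$, $\tau\in\{-1,1\}^B$, such that*

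$$\tau_l d_\tau\in D_l(x)\ \text{ for } l\in B,\qquad\sigma_k d_\tau\in D_k(x)\ \text{ whenever }\sigma_k\ne0.\tag{8}$$

*Moreover, $B\cup\{k\}$ is free at $x$ whenever $\sigma_k\neq0$.*

**Proof:** Fix $\tau$. Since $B$ is free at $x$, (7) gives a point $x_\tau\in X$ with $\tau_l(h_l(x_\tau)-h_l(x))>0$ for all $l\in B$. As $h_B(x)=h_B(y)$, (6) yields $\tau_l\eta(x_\tau,y)\in D_l(y)$ for all $l\in B$.

Let $y_\tau=y+t\eta(x_\tau,y)$ with $t>0$ small. By (7) at $y$, we have $\tau_l(h_l(y_\tau)-h_l(x))>0$ for $l\in B$. By continuity, $\sigma_k(h_k(y_\tau)-h_k(x))>0$ whenever $\sigma_k\ne0$. Thus $d_\tau=\eta(y_\tau,x)$ satisfies (8), again by (6).

Finally, if $\sigma_k\ne0$, the sign patterns $(\tau,\sigma_k)$ and $(\tau,-\sigma_k)$ on $B\cup\{k\}$ are realized by $d_\tau$ and $-d_{-\tau}$, respectively. ∎

**Definition 6.** *A vector $\sigma\in\{-1,0,1\}^N$ is accessible at $x$ if there are $\alpha,\beta,\delta>0$ and points $z(t)\in X$, $0<|t|\le\delta$, such that $\|z(t)-x\|\le\beta|t|$ and*

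$$h_k(z(t))=h_k(x)\ \text{ if }\sigma_k=0,\qquad\alpha\le\sigma_k\frac{h_k(z(t))-h_k(x)}{t}\le\beta\ \text{ if }\sigma_k\ne0.\tag{9}$$

No continuity of $z(\cdot)$ is required. We shall use the Poincaré-Miranda theorem (see [18]): a continuous map $F:[-1,1]^r\to\mathbb R^r$ has a zero if, for each $l$, $F_l\le0$ on the face $s_l=-1$ and $F_l\ge0$ on the face $s_l=1$.

**Lemma 2.** *Let $\sigma\in\{-1,0,1\}^N$ and $Z=\{k:\sigma_k=0\}$. Let $B$ be maximal among the subsets of $Z$ that are free at $x$. If there are vectors $d_\tau$ satisfying (8), then $\sigma$ is accessible at $x$.*

**Proof:** For $s\in[-1,1]^B$ put

$$d(s)=\sum_\tau\Big(\prod_{l\in B}\frac{1+\tau_ls_l}{2}\Big)d_\tau .$$

This is a convex combination of the $d_\tau$, so $\sigma_kd(s)\in D_k(x)$ for $k\notin Z$. On the face $s_l=\pm1$ only the vectors with $\tau_l=\pm1$ occur, so $\pm d(s)\in D_l(x)$ there.

Apply (7) to the image under $d(\cdot)$ of the cube and of each of its faces. We obtain common constants $\alpha,\beta,\delta$. For $0<|t|\le\delta$ the continuous map

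$$s\mapsto t^{-1}\big(h_B(x+td(s))-h_B(x)\big)$$

satisfies the hypotheses of the Poincaré-Miranda theorem. Let $s(t)$ be a zero, and put $z(t)=x+td(s(t))$. If $B=\emptyset$, the cube is a single point and no zero has to be found.

Now (9) holds for $k\in B$ and for $k\notin Z$, and $\|z(t)-x\|\le\beta|t|$ after enlarging $\beta$. Suppose that $h_k(z(t))\ne h_k(x)$ for some $k\in Z\setminus B$. Lemma 1, applied with $y=z(t)$, shows that $B\cup\{k\}$ is free at $x$. This contradicts the maximality of $B$. ∎

**Theorem 2.** *Under (H), the vector $\operatorname{sign}(H(y)-H(x))$ is accessible at $x$ for all $x,y\in X$.*

**Proof:** Choose $B$ as in Lemma 2. Then $h_B(y)=h_B(x)$, and Lemma 1 supplies the vectors $d_\tau$. ∎

Since $t$ can have both signs in (9), minimizers have a two-sided global property.

**Lemma 3.** *Let $y$ be a local minimum point of $h_k$ on a set $P=\{x\in X:h_l(x)\le b_l,\ l\in\Lambda\}$, and let $T=\{l\in\Lambda:h_l(y)=b_l\}$. For every $z\in X$:*

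*(i) $h_T(z)\le h_T(y)$ implies $h_k(z)\ge h_k(y)$; in particular, $y$ is a global minimum point on $P$;*

*(ii) $h_T(z)\ge h_T(y)$ implies $h_k(z)\le h_k(y)$.*

**Proof:** By Theorem 2, $\sigma=\operatorname{sign}(H(z)-H(y))$ is accessible at $y$. Let $z(t)$ be the corresponding points. They tend to $y$, so they satisfy the constraints with index in $\Lambda\setminus T$ for small $|t|$.

If (i) fails, then $\sigma_l\le0$ on $T$ and $\sigma_k=-1$. For small $t>0$ we get $z(t)\in P$ and $h_k(z(t))<h_k(y)$, a contradiction. If (ii) fails, then $\sigma_l\ge0$ on $T$ and $\sigma_k=1$, and small $t<0$ gives the same contradiction. ∎

## 3 η-Pseudolinearity and Proper Efficiency

Fix $x_0\in S$. For $\rho>0$ and $E\subseteq J$ put

$$S(x_0)=\{x\in S:f(x)=f(x_0)\},\qquad S^\rho=\{x\in S:L(x)\le\rho\},$$

$$S_E=\{x\in S:g_j(x)=0,\ j\in E\}.$$

We call the sets $S_E$ the *faces* of $S$, including $S_\emptyset=S$, and $f(S_E)+\mathbb R^p_+$ their *upper images*. Let $f(S)^\infty$ be the set of limits of sequences $t_\nu f(x_\nu)$ with $x_\nu\in S$ and $t_\nu\to0^+$. The *asymptotic condition* is

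$$f(S)^\infty\cap(-\mathbb R^p_+)=\{0\}.\tag{10}$$

It does not involve $x_0$, and it holds whenever all the $f_i$ are bounded below on $S$. It is known to be necessary for the existence of properly efficient solutions (Henig [12]; see also [17, Section 4.2]). We need it in the following elementary form.

**Lemma 4.** *Condition (10) holds if and only if there are $M_0,\gamma\ge0$ with*

$$G(x)\le M_0L(x)+\gamma,\quad\forall x\in S.\tag{11}$$

**Proof:** If no such constants exist, choose $x_\nu\in S$ with $G(x_\nu)>\nu L(x_\nu)+\nu$. The vectors $(f(x_\nu)-f(x_0))/G(x_\nu)$ have maximum norm $1$, and their components are less than $1/\nu$. Any cluster point violates (10).

Conversely, suppose $t_\nu f(x_\nu)\to v\le0$ with $v\ne0$ and $t_\nu\to0^+$. Then $t_\nu G(x_\nu)\to\max_i|v_i|>0$ and $t_\nu L(x_\nu)\to0$, which is incompatible with (11). ∎

The link between proper efficiency and the stability of perturbed scalar problems is due to Benson and Morin [3]. The next lemma provides such stability in our setting, with no constraint qualification.

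**Lemma 5.** *Let $k\in I$ and $\rho_\nu\to0^+$, and let $y_\nu$ minimize $f_k$ on $S^{\rho_\nu}$. Suppose that $J(y_\nu)=E$ for all $\nu$, and that $S_E\cap S(x_0)\neq\emptyset$. Then, along a subsequence, $(f_k(x_0)-f_k(y_\nu))/\rho_\nu$ is bounded above.*

**Proof:** Passing to a subsequence, we may assume that

$$T=\{i\in I:f_i(y_\nu)=f_i(x_0)+\rho_\nu\}$$

does not depend on $\nu$. Take $y^*\in S_E\cap S(x_0)$. Then $f_i(y_1)>f_i(y^*)$ for $i\in T$, and $g_j(y_1)=g_j(y^*)=0$ for $j\in E$.

By Theorem 2, $\operatorname{sign}(H(y_1)-H(y^*))$ is accessible at $y^*$. Let $\alpha$, $\beta$ and $z(t)$ be as in (9), and put $z_\nu=z(\rho_\nu/\alpha)$ for large $\nu$. Since $f(y^*)=f(x_0)$, we obtain

$$f_i(z_\nu)\ge f_i(x_0)+\rho_\nu=f_i(y_\nu)\quad(i\in T),\qquad g_j(z_\nu)=0=g_j(y_\nu)\quad(j\in E),$$

$$f_k(z_\nu)\ge f_k(x_0)-\frac\beta\alpha\rho_\nu .$$

The sets $T$ and $E$ index all the constraints of $S^{\rho_\nu}$ that are active at $y_\nu$. Lemma 3(ii), which does not require $z_\nu$ to be feasible, gives $f_k(z_\nu)\le f_k(y_\nu)$. Hence $f_k(x_0)-f_k(y_\nu)\le(\beta/\alpha)\rho_\nu$. ∎

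We can now prove the main result.

**Theorem 3.** *Assume (H), and let $x_0$ be an efficient solution of (VOP).*

*(i) The point $x_0$ is properly efficient if and only if there are a compact set $K\subseteq S$ and a number $M>0$ such that $G(x)\le ML(x)$ for all $x\in S\setminus K$. In particular, if $S$ is compact, then $x_0$ is properly efficient.*

*(ii) Suppose that one of the following conditions holds:*

- *(a) $S(x_0)$ has a nonempty compact subset that is open relative to $S(x_0)$; for instance, $S(x_0)$ is compact or has an isolated point;*
- *(b) $f(S_E)+\mathbb R^p_+$ is closed for every $E\subseteq J$.*

*Then $x_0$ is properly efficient if and only if the asymptotic condition (10) holds.*

**Proof:** Necessity is clear in (i), and follows from Lemma 4 in (ii).

For sufficiency, observe that (11) holds in every case. In (i) this is because $G$ is bounded on $K$, and in (ii) it follows from Lemma 4. Suppose that $x_0$ is not properly efficient. There are then $x_\nu\in S$ with

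$$G(x_\nu)>\nu\rho_\nu,\qquad\text{where }\rho_\nu=L(x_\nu).\tag{12}$$

By efficiency $\rho_\nu>0$. By (11), $(\nu-M_0)\rho_\nu\le\gamma$, so $\rho_\nu\to0$. Along a subsequence, $G(x_\nu)=f_k(x_0)-f_k(x_\nu)$ for a fixed $k$.

We claim that, along a further subsequence, $f_k$ has minimum points $y_\nu$ on $S^{\rho_\nu}$ with a common active set $J(y_\nu)=E$, and that $S_E\cap S(x_0)\ne\emptyset$. This will finish the proof. Indeed, since $x_\nu\in S^{\rho_\nu}$, (12) gives

$$f_k(x_0)-f_k(y_\nu)\ge G(x_\nu)>\nu\rho_\nu,$$

in contradiction to Lemma 5.

*Case (i).* Let $\nu>M$. If $x\in S^{\rho_\nu}$ and $f_k(x)\le f_k(x_\nu)$, then $G(x)\ge G(x_\nu)>M\rho_\nu\ge ML(x)$, and so $x\in K$. These points $x$ therefore form a nonempty closed subset of $K$, and $f_k$ attains its minimum over $S^{\rho_\nu}$ at some $y_\nu\in K$.

Pass to a subsequence with $J(y_\nu)=E$ and $y_\nu\to y^*\in K$. By continuity, $y^*\in S_E$ and $f(y^*)\le f(x_0)$. Efficiency gives $y^*\in S(x_0)$.

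*Case (ii)(a).* Let $K_0$ be the given subset of $S(x_0)$. Choose an open set $U\supseteq K_0$ such that $\operatorname{cl}U$ is a compact subset of $X$ and $S(x_0)\cap\operatorname{cl}U=K_0$. The compact set $S\cap\operatorname{bd}U$ does not meet $S(x_0)$, so $L$ is positive on it by efficiency. Consequently $S^{\rho_\nu}\cap\operatorname{bd}U=\emptyset$ for large $\nu$.

Let $y_\nu$ minimize $f_k$ on the compact set $S^{\rho_\nu}\cap\operatorname{cl}U$, which contains $K_0$. Then $y_\nu\in U$, so $y_\nu$ is a local minimum point on $S^{\rho_\nu}$. By Lemma 3(i) it is a global one. All the $y_\nu$ lie in the compact set $S\cap\operatorname{cl}U$, and we conclude as in case (i).

*Case (ii)(b).* By (11), for $x\in S^{\rho_\nu}$ and $i\in I$,

$$-M_0\rho_\nu-\gamma\le f_i(x)-f_i(x_0)\le\rho_\nu.\tag{13}$$

Hence the values of $f$ along a minimizing sequence for $f_k$ on $S^{\rho_\nu}$ have a cluster point $w$. Since $f(S)+\mathbb R^p_+$ is closed, there is $y_\nu\in S$ with $f(y_\nu)\le w$. This point minimizes $f_k$ on $S^{\rho_\nu}$.

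By (13) we may pass to a subsequence with $J(y_\nu)=E$ and $f(y_\nu)\to v\le f(x_0)$. Since $f(S_E)+\mathbb R^p_+$ is closed, there is $y^*\in S_E$ with $f(y^*)\le v$. Efficiency again gives $y^*\in S(x_0)$. ∎

Under (b), therefore, either all efficient solutions are properly efficient or none is.

**Remark 2.** (1) For affine data on $X=\mathbb R^n$, every $f(S_E)$ is a polyhedron, so (b) holds. Also $f(S)^\infty$ is the recession cone of $f(S)$, so (10) follows from the existence of an efficient solution. This recovers Isermann's theorem [15].

(2) Let $S$ be a polyhedron and $f_i(x)=(a_i\cdot x+a_i^0)/(b_i\cdot x+b_i^0)$, and let $X\supseteq S$ be the set where all the denominators are positive. Then (H) holds with $\eta(y,x)=y-x$. For bounded $S$, Theorem 3(i) gives Choo's theorem [6].

(3) In the setting of (2), Corollary 1 of [14] states that an efficient $x_0$ is properly efficient if no nonzero recession direction $v$ of $S$ satisfies either of the following:

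- $\nabla f_i(x_0)\cdot v=0$ for all $i$;
- $b_i\cdot v=0$ and $a_i\cdot v\le0$ for some $i$.

Excluding the first possibility means that the polyhedron $S(x_0)$ is compact. Excluding the second makes each $f_i$ bounded below. To see this, write $S$ as the sum of a polytope and a finitely generated cone. For large $\kappa$, the numerator plus $\kappa$ times the denominator is nonnegative at the vertices of the polytope and nondecreasing along the generators of the cone. So this result is a special case of Theorem 3(ii)(a).

## 4 Multipliers and the Boundedness Condition

In this section the $f_i$ and $g_j$ are differentiable, and $\nabla H(x)$ denotes the Jacobian matrix. We first show that the problem has the same sign vectors as its linearization.

**Lemma 6.** *For $x\in X$ and $\sigma\in\{-1,0,1\}^N$, the following are equivalent:*

*(i) $\sigma=\operatorname{sign}(H(y)-H(x))$ for some $y\in X$;*

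*(ii) $\sigma$ is accessible at $x$;*

*(iii) $\sigma=\operatorname{sign}(\nabla H(x)d)$ for some $d\in\mathbb R^n$.*

**Proof:** Theorem 2 gives (i)⇒(ii). If (ii) holds, then $y=z(\delta)$ satisfies (i), and any cluster point $d$ of $(z(t)-x)/t$ as $t\to0^+$ satisfies (iii).

Assume (iii). A set $B$ is free at $x$ exactly when the gradients $\nabla h_l(x)$, $l\in B$, are linearly independent. Indeed, independent gradients admit every sign pattern, while a nontrivial linear relation excludes any pattern that agrees with the signs of its nonzero coefficients.

Let $B$ be a maximal free subset of $\{k:\sigma_k=0\}$, and choose $e_\tau$ with $\nabla h_l(x)\cdot e_\tau=\tau_l$ for $l\in B$. For small $\epsilon>0$ the vectors $d_\tau=d+\epsilon e_\tau$ satisfy (8). Lemma 2 now gives (ii). ∎

The next theorem is [9, Theorem 4] with neither Condition C nor proportional functionals among the hypotheses.

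**Theorem 4.** *Assume (H), with differentiable data. A point $x_0\in S$ is efficient if and only if there are $\lambda_i>0$, $i\in I$, and $\mu_j\ge0$, $j\in J(x_0)$, such that*

$$\sum_{i\in I}\lambda_i\nabla f_i(x_0)+\sum_{j\in J(x_0)}\mu_j\nabla g_j(x_0)=0.\tag{14}$$

**Proof:** By Tucker's theorem of the alternative [19], such multipliers exist if and only if the system

$$\nabla f(x_0)d\le0,\qquad\nabla f(x_0)d\ne0,\qquad\nabla g_j(x_0)\cdot d\le0\quad(j\in J(x_0))$$

has no solution. If a feasible point dominates $x_0$, then (i)⇒(iii) in Lemma 6 gives a solution. If $d$ is a solution, then $\operatorname{sign}(\nabla H(x_0)d)$ is accessible at $x_0$. The corresponding points $z(t)$ are feasible and dominate $x_0$ for small $t>0$. ∎

**Theorem 5.** *Assume (H), with differentiable data having proportional functionals $p_i$ and $q_j$. If an efficient solution $x_0$ satisfies the boundedness condition on $S\setminus K$ for some compact set $K\subseteq S$, then it is properly efficient.*

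**Proof:** The first step is the computation of Chew and Choo [5]. Let $\kappa>0$ bound the set (5) for $S'=S\setminus K$. Take $x\in S\setminus K$ and put $\Delta_i=f_i(x)-f_i(x_0)$. Multiplying (14) by $\eta(x,x_0)$ and using (3), we get

$$\sum_{i\in I}\frac{\lambda_i\Delta_i}{p_i(x_0,x)}=-\sum_{j\in J(x_0)}\frac{\mu_jg_j(x)}{q_j(x_0,x)}\ge0 .$$

So, whenever $\Delta_i<0$,

$$\lambda_i|\Delta_i|\le\sum_{l:\,\Delta_l>0}\lambda_l\frac{p_i(x_0,x)}{p_l(x_0,x)}\Delta_l\le\kappa\Big(\sum_{l\in I}\lambda_l\Big)L(x).$$

Thus $G\le ML$ on $S\setminus K$ with $M=\kappa\sum_l\lambda_l/\min_l\lambda_l$, and Theorem 3(i) applies. ∎

The choice $K=\emptyset$ gives Theorem 1 without Condition C.

On a compact feasible set, the boundedness condition can fail only through the choice of the kernel. To prove this we recall a result of Rockafellar [22, Theorem 22.6]. An *elementary vector* of a subspace is a nonzero vector of it with minimal support, and there are finitely many up to scalar multiples. If a subspace $W\subseteq\mathbb R^N$ does not meet a product of nonempty intervals, then some elementary vector $c$ of $W^\perp$ satisfies $c\cdot v>0$ for all $v$ in that product.

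**Theorem 6.** *Assume (H), with differentiable data, and let $S$ be compact. There is a kernel $\tilde\eta$ for which all the $f_i$ and $g_j$ have proportional functionals $\tilde p_i$ and $\tilde q_j$ with the following property. For each $x_0\in S$ there is $\beta\ge1$ such that*

$$\beta^{-1}\le\tilde p_i(x_0,x)\le\beta,\qquad\beta^{-1}\le\tilde q_j(x_0,x)\le\beta,\qquad\forall x\in S,\ i\in I,\ j\in J .$$

*In particular, every feasible point satisfies the boundedness condition on $S$ for this kernel.*

**Proof:** Fix $x_0\in S$. Let $W$ be the range of $\nabla H(x_0)$, and put $\Delta_k(x)=h_k(x)-h_k(x_0)$.

Let $c$ be an elementary vector of $W^\perp$. Consider the Pareto problem on $S$ with the objectives $-c_kh_k$, where $c_k\ne0$. It satisfies (H), and the gradients of its objectives at $x_0$ have sum zero. For this problem $x_0$ is efficient by Theorem 4, and properly efficient by Theorem 3(i). Hence, for some $M>0$,

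$$\sum_k(c_k\Delta_k(x))^+\le NM\sum_k(-c_k\Delta_k(x))^+,\quad\forall x\in S.\tag{15}$$

Up to positive multiples there are finitely many such $c$, so one $M$ serves for all of them. Choose $\beta\ge1$ with $\beta^2\ge NM$.

For $x\in S$, consider the product of the intervals $\{s\Delta_k(x):\beta^{-1}\le s\le\beta\}$. The minimum of $c\cdot v$ on this product is

$$\beta^{-1}\sum_k(c_k\Delta_k(x))^+-\beta\sum_k(-c_k\Delta_k(x))^+,$$

which is nonpositive by (15). By Rockafellar's theorem, $W$ meets the product. So there is a vector $\tilde\eta(x,x_0)$ with

$$\nabla h_k(x_0)\cdot\tilde\eta(x,x_0)=s_k\Delta_k(x),\qquad s_k\in[\beta^{-1},\beta],\quad k=1,\dots,N.$$

We take the numbers $1/s_k$ as the values of the proportional functionals at $(x_0,x)$.

For pairs outside $S\times S$, let $\tilde\eta$ be a vector $d$ given by (i)⇒(iii) in Lemma 6. Equality of the sign vectors allows (3) to be satisfied with positive factors. ∎

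## 5 Examples

The first example shows that the boundedness condition is not necessary for proper efficiency, whatever the kernel.

**Example 1.** Let $X=S=\mathbb R$, $f(x)=(x,-x,\arctan x)$ and $x_0=0$. Here $S(x_0)=\{0\}$ and (10) holds, so Theorem 3(ii) applies. For any kernel with proportional functionals, $p_2(0,x)/p_3(0,x)=x/\arctan x$ for $x>0$. The boundedness condition therefore fails outside every compact set.

Condition (10) is not sufficient without (a) or (b). In fact, even the compactness of $f(S)$ is not sufficient, so the proper faces cannot be omitted from (b).

**Example 2.** Let $X=(0,\infty)\times\mathbb R$ and $S=\{(u,v):u\ge1,\ 0\le v\le1\}$. Define the smooth function $\theta(u,v)$ by $\theta+u\theta^3=v$, and put $f=(v/u,-\theta)$.

At $x=(u,v)$, with $\theta=\theta(x)$, the gradient of $\theta$ is a positive multiple of $(-\theta^3,1)$. For $y=(u',v')$, the difference $\theta(y)-\theta(x)$ has the sign of

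$$v'-\theta-u'\theta^3=(v'-v)-\theta^3(u'-u).$$

So $\theta$ is pseudolinear, and (H) holds with $\eta(y,x)=y-x$.

The point $x_0=(1,0)$ is efficient, because $f_1\le0$ on $S$ forces $v=0$ and hence $f=0$. On $S$ we have $0\le f_1\le1/u$ and $0\le\theta\le u^{-1/3}$. Thus $f\to f(x_0)$ as $u\to\infty$, and $f(S)$ is compact.

On the face $v=1$, however, $G=\theta$ and $L=1/u=\theta^3/(1-\theta)$. So $G/L\to\infty$ as $u\to\infty$, and $x_0$ is not properly efficient.

One might expect to prove the compact case of Theorem 3 by bounding the trade-offs near each point and then using a finite covering. The last example shows that (H) does not give such local bounds, even for differentiable data.

**Example 3.** Let $X=S=\mathbb R^3$, with coordinates $(u,v,w)$. Put $a(0,0)=1$ and

$$a(u,v)=\frac{(u-v^2)^2+u^4}{u^2+v^4}\quad\text{for }(u,v)\neq(0,0),$$

and let $f=(-u,\ u\,a(u,v)\,e^w)$. We have $a>0$, $a(0,v)=1$ and

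$$|u\,a(u,v)-u|=\frac{|u^5-2u^2v^2|}{u^2+v^4}\le|u|^3+2v^2 .$$

Thus $f_2$ is differentiable everywhere, with gradient $(e^w,0,0)$ on the plane $u=0$.

At a point $x$ with $u\ne0$ we have $\partial f_2/\partial w=f_2\ne0$, so the two gradients are linearly independent. There we choose $\eta(y,x)$ with $\nabla f(x)\eta(y,x)=f(y)-f(x)$. At a point $x$ with $u=0$ we put $\eta(y,x)=(y_1,0,0)$. Since $f_1$ and $-f_2$ always have the same sign, (H) holds and $x_0=0$ is efficient.

Along the curve $(v^2,v,0)$, which tends to $x_0$ as $v\to0$, we have $G=v^2$ and $L=v^6/2$. The trade-offs are therefore unbounded in every neighbourhood of $x_0$. So it is essential in the compact case of Theorem 3 that $S$ be described by η-pseudolinear constraints: the conclusion fails for this $f$ on a closed ball centred at $x_0$.

## References

1. Ansari, Q. H., Rezaei, M.: Generalized Pseudolinearity, *Optim. Lett.* 6 (2012) 241-251.
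2. Ansari, Q. H., Schaible, S., Yao, J. C.: η-Pseudolinearity, *Riv. Mat. Sci. Econ. Soc.* 22 (1999) 31-39.
3. Benson, H. P., Morin, T. L.: The Vector Maximization Problem: Proper Efficiency and Stability, *SIAM J. Appl. Math.* 32 (1977) 64-72.
4. Björner, A., Las Vergnas, M., Sturmfels, B., White, N., Ziegler, G. M.: *Oriented Matroids*, second edition, Cambridge University Press, Cambridge. (1999)
5. Chew, K. L., Choo, E. U.: Pseudolinearity and Efficiency, *Math. Programming* 28 (1984) 226-239.
6. Choo, E. U.: Proper Efficiency and the Linear Fractional Vector Maximum Problem, *Oper. Res.* 32 (1984) 216-220.
7. Clarke, F. H.: *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York. (1983)
8. Geoffrion, A. M.: Proper Efficiency and the Theory of Vector Maximization, *J. Math. Anal. Appl.* 22 (1968) 618-630.
9. Giorgi, G., Jiménez, B., Novo, V.: Some Applications of Invexity and Generalized Invexity to Pareto Optimization Problems, *Int. J. Optim. Theory Methods Appl.* 1 (2009) 1-14.
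10. Giorgi, G., Rueda, N.: η-Pseudolinearity and Efficiency, as cited in [9].
11. Halkin, H.: Implicit Functions and Optimization Problems without Continuous Differentiability of the Data, *SIAM J. Control* 12 (1974) 229-236.
12. Henig, M. I.: Proper Efficiency with Respect to Cones, *J. Optim. Theory Appl.* 36 (1982) 387-407.
13. Huong, N. T. T., Yao, J.-C., Yen, N. D.: Geoffrion's Proper Efficiency in Linear Fractional Vector Optimization with Unbounded Constraint Sets, *J. Global Optim.* 78 (2020) 545-562.
14. Huong, N. T. T., Yen, N. D.: Improperly Efficient Solutions in a Class of Vector Optimization Problems, arXiv:2008.00491. (2020)
15. Isermann, H.: Proper Efficiency and the Linear Vector Maximum Problem, *Oper. Res.* 22 (1974) 189-191.
16. Jourani, A., Thibault, L.: Approximations and Metric Regularity in Mathematical Programming in Banach Space, *Math. Oper. Res.* 18 (1993) 390-401.
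17. Kim, D. S., Mordukhovich, B. S., Pham, T.-S., Tuyen, N. V.: Existence of Efficient and Properly Efficient Solutions to Problems of Constrained Vector Optimization, arXiv:1805.00298. (2018)
18. Kulpa, W.: The Poincaré-Miranda Theorem, *Amer. Math. Monthly* 104 (1997) 545-550.
19. Mangasarian, O. L.: *Nonlinear Programming*, McGraw-Hill, New York. (1969)
20. Mishra, S. K., Upadhyay, B. B.: Efficiency and Duality in Nonsmooth Multiobjective Fractional Programming Involving η-Pseudolinear Functions, *Yugosl. J. Oper. Res.* 22 (2012) 3-18.
21. Mohan, S. R., Neogy, S. K.: On Invex Sets and Preinvex Functions, *J. Math. Anal. Appl.* 189 (1995) 901-908.
22. Rockafellar, R. T.: *Convex Analysis*, Princeton University Press, Princeton. (1970)
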